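# How Fast Does the Stiff Move? Worst-Case Rates and a Counterexample for Conjugate Direction Frank-Wolfe Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Mitradjieva and Lindberg proved that their conjugate Frank-Wolfe method (CFW) converges, gave no rate, and left the convergence of the bi-conjugate method (BFW) open. We consider line search methods that aim at a convex combination of the new Frank-Wolfe point and the last $N$ target points, with weight at least $\delta$ on the new point. For a convex objective with curvature constant $C$ on a compact convex set, we bound the gap after $K$ iterations by $O(CN^2/(\delta^2K))$. For CFW, and for BFW with this floor on the weight, the bound is attained up to a constant factor when $\delta$ is small, $K\ge\delta^{-2}$ and the dimension is unrestricted.

BFW as published has no floor. We show that, started with one Frank-Wolfe step and one CFW step, it converges to a non-equilibrium flow on a network with five links, even with exact line searches.

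Finally, conjugation by gradient differences makes the floor unnecessary. For a convex objective with $L$-Lipschitz gradient on $\mathbb R^n$ and a feasible set of diameter $D$, this version of CFW has gap at most $8LD^2/K$ with exact line searches.

## Introduction

The Frank-Wolfe (FW) method (Frank & Wolfe, 1956) suits traffic assignment because it needs only shortest paths and stores only link flows. Its weakness is zigzagging. One remedy is to aim at an average of earlier subproblem solutions (Fukushima, 1984). In (Mitradjieva & Lindberg, 2013), the average is chosen to make the new direction conjugate to the previous one (CFW) or the previous two (BFW). Their experiments lead them to recommend BFW.

Their main theorem concerns CFW with inexact line search, applied to a twice continuously differentiable convex function on a polytope. It states that every limit point is optimal. It gives no rate, and it relies on a floor $\delta>0$ under the weight of the newest subproblem solution. For BFW they leave convergence open, noting that it can be enforced by inserting pure FW "spacer" steps.

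Conjugation of higher order has since been studied in (Lindberg, 2014) and (Ignashin & Yarmoshik, 2024). Rates for averaging with predetermined weights and steps, under strong convexity, are given in (Chen & Sun, 2023). The $O(1/K)$ rate of FW itself is classical, see (Jaggi, 2013). Variants that store active sets converge linearly for strongly convex objectives on polytopes (Lacoste-Julien & Jaggi, 2015). We know of no earlier tight rate for CFW, and of no proof or disproof of the convergence of BFW.

We prove four results.

- With a floor, convergence holds for any number $N$ of stored points, any weights, and any continuously differentiable convex objective. Given a curvature constant $C$, the gap is $O(CN^2/(\delta^2K))$. No spacer steps are needed, and the directions need not be descent directions (Theorem 1).
- For CFW and BFW with a floor, the order $C/(\delta^2K)$ is exact in the worst case over all dimensions, for small $\delta$ and $K\ge\delta^{-2}$ (Theorem 2).
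- A secant form of the methods needs neither Hessians nor a floor. Its gap is $O(N^2LD^2/K)$ for convex objectives with $L$-Lipschitz gradient on $\mathbb R^n$ (Theorem 3).
- BFW without a floor, started with one FW step and one CFW step, can converge to a non-equilibrium on a network with constant and quartic travel times (Theorem 4).

Section 1 fixes the framework. Section 2 describes the methods and establishes their rates. Section 3 treats traffic assignment and the counterexample. The lower bound is constructed in the appendices.

## 1 The Frank-Wolfe Framework

Let $X\subset\mathbb R^n$ be nonempty, compact and convex, with Euclidean diameter $D$. Let $f$ be convex and continuously differentiable on $X$. We consider

$$\text{(P)}\qquad f^*=\min_{x\in X}f(x).$$

Following (Jaggi, 2013), we call $C>0$ a *curvature constant* if

$$f(x+t(z-x))\le f(x)+t\nabla f(x)^T(z-x)+\tfrac12Ct^2\qquad(x,z\in X,\ 0\le t\le1).$$

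If $\nabla f$ is $L$-Lipschitz on $X$, we may take $C=LD^2$. In particular, every twice continuously differentiable $f$ has a curvature constant.

### 1.1 Directions and Bounds

At the iterate $x_k$, let $f_k(x)=f(x_k)+\nabla f(x_k)^T(x-x_k)$. A minimizer $y_k$ of $f_k$ over $X$ is a *FW point*, and $d_k^{FW}=y_k-x_k$. Since $f_k(y_k)\le f^*$, the best lower bound and the gap

$$B_k=\max_{j\le k}f_j(y_j),\qquad \operatorname{gap}_K=f(x_K)-B_{K-1}$$

satisfy $\operatorname{gap}_K\ge f(x_K)-f^*$.

Each method below selects a *point of sight* $s_k\in X$ and sets

$$d_k=s_k-x_k,\qquad x_{k+1}=x_k+\tau_kd_k.$$

A *FW step* has $s_k=y_k$, and a *full step* has $\tau_k=1$. If $f_k(y_k)=f(x_k)$, then $x_k$ is optimal and is kept from then on.

### 1.2 The Line Search

We use the acceptance rule of Mitradjieva and Lindberg, extended to cover full steps and non-descent directions. Fix $\gamma\in[0,1)$.

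**Condition 1** *If $\nabla f(x_k)^Td_k\ge0$, then $\tau_k=0$. Otherwise $\tau_k\in(0,1]$ and $\nabla f(x_{k+1})^Td_k\le0$, and, unless $\tau_k=1$,*

$$\nabla f(x_{k+1})^Td_k\ge\gamma\nabla f(x_k)^Td_k.$$

The case $\gamma=0$ is exact line search on the segment $[x_k,s_k]$.

## 2 Conjugate Direction Methods and Their Rates

### 2.1 The Methods CFW and BFW

We recall the formulas of (Mitradjieva & Lindberg, 2013), for twice continuously differentiable $f$. Write $H_k=\nabla^2f(x_k)$ and $\bar d_{k-1}=s_{k-1}-x_k$. Both methods begin with a FW step and revert to FW after a full step.

CFW takes $s_k=\alpha_ks_{k-1}+(1-\alpha_k)y_k$, where

$$\alpha_k=\frac{\bar d_{k-1}^TH_kd_k^{FW}}{\bar d_{k-1}^TH_k(d_k^{FW}-\bar d_{k-1})}.\tag{1}$$

This value makes $d_k$ conjugate to $d_{k-1}$. It is then truncated to $[0,1-\delta]$, or set to zero if undefined.

BFW takes

$$s_k=\frac{y_k+\nu_ks_{k-1}+\mu_ks_{k-2}}{1+\mu_k+\nu_k},\tag{2}$$

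where

$$\mu_k=-\frac{d_{k-2}^TH_kd_k^{FW}}{d_{k-2}^TH_k(s_{k-2}-s_{k-1})},\qquad
\nu_k=-\frac{\bar d_{k-1}^TH_kd_k^{FW}}{\bar d_{k-1}^TH_k\bar d_{k-1}}+\frac{\mu_k\tau_{k-1}}{1-\tau_{k-1}}.\tag{3}$$

The original formula for $\mu_k$ uses a multiple of $d_{k-2}$, but the factor cancels. At $k=1$ only one earlier direction exists, and we let BFW take a CFW step.

### 2.2 Outline of the Floored Algorithm

Let $N\ge1$ and $\delta\in(0,1]$. A *method of order $N$ with floor $\delta$* is any algorithm of the following form.

`Step 0.` Choose $x_0\in X$ and set $k=0$.

`Step 1.` Compute a FW point $y_k$.

`Step 2.` Choose nonnegative weights with sum one and $\beta_k^0\ge\delta$, and set
$$s_k=\beta_k^0y_k+\sum_{i=1}^{\min(N,k)}\beta_k^is_{k-i}.$$

`Step 3.` Determine $x_{k+1}$ by Condition 1, increase $k$, and return to Step 1.

CFW is a method of order one. BFW becomes a method of order two after a small change: replace negative or undefined values of $\mu_k,\nu_k$ by zero, and scale both down if necessary so that $\mu_k+\nu_k\le(1-\delta)/\delta$. We call the result *floored BFW*. The weighted Fukushima method of (Ignashin & Yarmoshik, 2024) is the case $N=1$ with constant weights.

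### 2.3 The Secant Conjugate Frank-Wolfe Method, SFW

Conjugacy can also be expressed through the gradient differences $w_j=\nabla f(x_{j+1})-\nabla f(x_j)$, as in (Hestenes & Stiefel, 1952). We combine this with nonnegative coefficients and a sufficient descent condition, two devices familiar from unconstrained optimization (Gilbert & Nocedal, 1992).

SFW of order $N$ runs in cycles. Let $J_k$ consist of the last $N$ iterations before $k$ in the current cycle, or all of them if there are fewer. For $j\in J_k$ we store $w_j$ and a point $z_{k,j}\in X$, defined by

$$z_{j+1,j}=s_j,\qquad z_{k+1,j}=(1-\tau_k)z_{k,j}+\tau_ks_k.$$

Then $z_{k,j}-x_k=\prod_{i=j}^{k-1}(1-\tau_i)\,d_j$. Put

$$c_{k,j}=\frac{\max\{0,-w_j^Td_k^{FW}\}}{w_j^T(z_{k,j}-x_k)},\qquad
s_k=\frac{y_k+\sum_{j\in J_k}c_{k,j}z_{k,j}}{1+\sum_{j\in J_k}c_{k,j}}.$$

Thus $s_k\in X$, and $d_k$ is a positive multiple of

$$q_k=d_k^{FW}+\sum_{j\in J_k}c_{k,j}(z_{k,j}-x_k).$$

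A new cycle starts at $k$ if $k=0$, if $\tau_{k-1}=1$, or if $\nabla f(x_k)^Tq_k>\frac12\nabla f(x_k)^Td_k^{FW}$. We then use $J_k=\emptyset$, which gives a FW step. The step length always follows Condition 1.

Every $j\in J_k$ is a descent step with $0<\tau_j<1$, so the denominators are positive by Condition 1. For $N=1$, that condition also gives $\nabla f(x_k)^Tq_k\le\nabla f(x_k)^Td_k^{FW}$, so the descent test is never triggered.

For a quadratic with Hessian $H$ we have $w_j=\tau_jHd_j$. The orders one and two then reproduce (1) and (2)–(3), until a coefficient is truncated or a full step is taken.

### 2.4 Convergence of the Floored Methods

For $N=1$, each direction has at least $\delta$ times the descent of the FW direction, and the usual analysis of FW can be adapted. For $N\ge2$ this argument fails, because the last line search does not control the slope towards older points of sight. We instead follow how the linearizations change. Put

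$$\Delta_k=f(x_k)-f(x_{k+1}),\qquad e_k=\max_{z\in X}\,[f_{k+1}(z)-f_k(z)].$$

**Lemma 1** *For any points of sight in $X$, Condition 1 implies the following.*

*a) $\Delta_k\ge0$, $e_k\ge0$ and $e_k\to0$.*

*b) If $C$ is a curvature constant, then $e_k\le\min\{C/2,\sqrt{2C\Delta_k}\}$.*

*c) $f(x_{k+1})\le f_k(s_k)+e_k/(1-\gamma)$.*

**Proof:** The function $\varphi=f_{k+1}-f_k$ is affine. Convexity of $f$ gives $\varphi(x_k)\le0\le\varphi(x_{k+1})$. Condition 1 gives $\nabla f(x_{k+1})^T(x_k-x_{k+1})\ge0$, that is, $\varphi(x_k)\ge-\Delta_k$. Hence $\Delta_k,e_k\ge0$. Since $f$ is bounded below on $X$, $\Delta_k\to0$.

For $t\in(0,1]$ let

$$\Omega(t)=\max_{x,z\in X}\frac{f(x+t(z-x))-f(x)-t\nabla f(x)^T(z-x)}{t}.$$

By uniform continuity of $\nabla f$, $\Omega(t)\to0$ as $t\to0$. Since $f_{k+1}\le f$, every $z\in X$ satisfies

$$(1-t)\varphi(x_k)+t\varphi(z)=\varphi(x_k+t(z-x_k))\le t\Omega(t).$$

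Therefore $e_k\le(1/t-1)\Delta_k+\Omega(t)$, which proves a).

In b) we have $\Omega(t)\le Ct/2$. Taking $t=1$ gives $e_k\le C/2$, which suffices when $2\Delta_k\ge C$. Otherwise take $t=\sqrt{2\Delta_k/C}$ as well, or let $t\to0$ if $\Delta_k=0$.

For c), put $b=f(x_{k+1})-f_k(s_k)$. If $d_k$ is not a descent direction, then $b\le0$. Otherwise, also when $\tau_k=1$,

$$\begin{aligned}
f_{k+1}(s_k)&\ge f(x_{k+1})+\gamma(1-\tau_k)\nabla f(x_k)^Td_k\\
&=f(x_{k+1})+\gamma\,[f_k(s_k)-f_k(x_{k+1})]\ \ge\ f(x_{k+1})-\gamma b.
\end{aligned}$$

Subtracting $f_k(s_k)$ gives $e_k\ge(1-\gamma)b$. $\diamond$

The floor makes the influence of old changes decay geometrically.

**Lemma 2** *For a method of order $N$ with floor $\delta$, put $\theta=1-\delta/N$ (with $0^0=1$). Then*

$$f(x_{k+1})-B_k\le\frac1{1-\gamma}\sum_{j=0}^k\theta^{k-j}e_j.\tag{4}$$

**Proof:** Let $E_k=\sum_{j<k}\theta^{k-j}e_j$. By Lemma 1c) it suffices to prove $f_k(s_k)\le B_k+E_k$. This holds for $k=0$, since $s_0=y_0$.

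Assume it holds for all indices below $k$. For $1\le i\le\min(N,k)$,

$$f_k(s_{k-i})\le B_k+T_i,\qquad\text{where } T_i=E_{k-i}+\sum_{j=k-i}^{k-1}e_j\ge0.$$

Bernoulli's inequality gives $1-\delta\le\theta^l$ for $l\le N$. Hence

$$(1-\delta)T_i\le\theta^iE_{k-i}+\sum_{j=k-i}^{k-1}\theta^{k-j}e_j=E_k.$$

Since $f_k(y_k)\le B_k$ and the old points have total weight at most $1-\delta$, we get $f_k(s_k)\le B_k+(1-\delta)\max_iT_i\le B_k+E_k$. $\diamond$

**Theorem 1 (Global convergence and rate)** *Apply a method of order $N$ with floor $\delta$ to (P). Then $\operatorname{gap}_K\to0$, and every limit point of the iterates is optimal. If $C$ is a curvature constant, then for all $K\ge1$,*

$$f(x_K)-f^*\le\operatorname{gap}_K\le\frac{5\,C\,N^2}{(1-\gamma)^2\,\delta^2\,K}.$$

**Proof:** Since $e_j\to0$ and $\theta<1$, the right side of (4) tends to zero. This proves the first assertion.

Fix $K$, and put

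$$h_k=f(x_k)-B_{K-1}\ge0,\qquad m=\frac N\delta,\qquad M=\frac{2Cm}{(1-\gamma)^2}.$$

Define $A_1=C/8$ and $A_{k+1}=\theta A_k+\Delta_k$ for $k\ge1$. Lemma 1b), with the bound $C/2$ used for $e_0$, gives $\sum_{j<k}\theta^{k-1-j}e_j^2\le2CA_k$. Since $\sum_{l\ge0}\theta^l=m$, (4) and the Cauchy-Schwarz inequality yield

$$h_k^2\le MA_k\qquad(1\le k\le K).$$

The quantity $V_k=h_k+A_k$ satisfies $V_{k+1}=V_k-A_k/m$. Also $h_1\le C/(2(1-\gamma))$ by (4), so $A_k\le V_k\le V_1\le5M/16$. Consequently

$$V_k\le\sqrt{MA_k}+A_k\le\Big(1+\frac{\sqrt5}4\Big)\sqrt{MA_k},\qquad\text{and so}\qquad V_k^2\le\tfrac52MA_k.$$

Thus $V_{k+1}\le V_k-2V_k^2/(5Mm)$. We may assume $V_K>0$. Then $1/V_{k+1}\ge1/V_k+2/(5Mm)$ for $k<K$, and $1/V_1\ge2/(5Mm)$. Summing gives $h_K\le V_K\le5Mm/(2K)$, which is the stated bound. $\diamond$

**Corollary 1** *Let $f$ be twice continuously differentiable with curvature constant $C$, and let $f^*\ne0$ and $\varepsilon>0$. For CFW ($N=1$) and floored BFW ($N=2$), the relative gap $\operatorname{gap}_K/|B_{K-1}|$ is at most $\varepsilon$ whenever*

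$$K\ge\frac{5CN^2(1+\varepsilon)}{(1-\gamma)^2\delta^2\varepsilon|f^*|}.$$

**Proof:** Use Theorem 1 and $|B_{K-1}|\ge|f^*|-\operatorname{gap}_K$. $\diamond$

The next theorem, proved in the appendices, shows that the factor $\delta^{-2}$ is necessary.

**Theorem 2 (Matching lower bound)** *There are absolute constants $c,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $K\ge\delta^{-2}$ and $C>0$. Then there are a polytope of dimension $O(K)$, a twice continuously differentiable convex $f$ with curvature constant $C$, and a starting point, such that CFW and BFW with exact line searches give*

$$f(x_K)-f^*\ge\frac{c\,C}{\delta^2K}.$$

*This holds whether the methods use the floor $\delta$, a smaller floor, or none.*

For large $K$ we may take $\delta=K^{-1/2}$. Without a floor, therefore, neither method has an error bound that depends only on $C$ and $K$ and tends to zero.

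### 2.5 Convergence of the SFW Method

In SFW, a step that makes little progress receives a small coefficient in later directions. This is the mechanism behind Property (*) of (Gilbert & Nocedal, 1992). The following lemma turns it into a rate. Let $b_1=1/2$, and $b_N=1/(3(N+1))$ for $N\ge2$.

**Lemma 3** *Let $r\ge1$ and $\pi_0,\dots,\pi_{r-1}\ge1$, and suppose that*

$$u_i\ge\frac{\pi_i}{1+\sum_{j=\max(0,i-N)}^{i-1}\pi_j}\qquad(0\le i<r).$$

*Then $\sum_{i<r}u_i\ge b_N(r+1)$.*

**Proof:** Put $\pi_j=1$ for $j<0$.

If $N=1$, then $u_i\ge\pi_i/(2\pi_{i-1})$, and $u_0\ge\pi_0$ exceeds this bound by at least $1/2$. The $r$ bounds have product at least $2^{-r}$. By the arithmetic-geometric mean inequality, their sum is at least $r/2$.

If $N\ge2$, put $\vartheta=N/(N+1)$ and $R_i=\sum_{l\ge1}\vartheta^{l-1}\pi_{i-l}$. Then $R_{i+1}=\vartheta R_i+\pi_i$ and $R_r\ge R_0=N+1$. Since $\vartheta^{-N}<3$, the denominator in the hypothesis is at most $\pi_{i-1}+\dots+\pi_{i-N-1}\le3R_i$. Hence

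$$u_i\ge\frac{\pi_i}{3R_i}=\frac13\Big(\frac{R_{i+1}}{R_i}-\vartheta\Big),$$

and $u_0\ge\pi_0$ exceeds this bound by at least $b_N$. The ratios $R_{i+1}/R_i$ have product at least one, and thus sum at least $r$. So $\sum u_i\ge r(1-\vartheta)/3+b_N=b_N(r+1)$. $\diamond$

**Theorem 3 (Rate without a floor)** *Suppose $f$ extends to a convex function on $\mathbb R^n$ with $L$-Lipschitz gradient. Then SFW of order $N$ satisfies, for all $K\ge1$,*

$$\operatorname{gap}_K\le\frac{c_N\,LD^2}{(1-\gamma)^2K},\qquad c_1=8,\quad c_N=72(N+1)^2\ \ (N\ge2).$$

**Proof:** Put $C=LD^2$ and $h_j=f(x_j)-B_{K-1}$, and assume $h_K>0$. Let $\omega=1-\gamma$ if $N=1$, and $\omega=(1-\gamma)/2$ otherwise. For $j<K$ define

$$u_j=\frac{\sqrt{2C\Delta_j}}{\omega\sqrt{h_jh_{j+1}}},\qquad\text{so that}\qquad\frac1{h_{j+1}}-\frac1{h_j}=\frac{\omega^2u_j^2}{2C}.\tag{5}$$

Condition 1 and the standard inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5) give

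$$\Delta_j\ge f(x_j)-f_{j+1}(x_j)\ge\frac{|w_j|^2}{2L}.$$

Hence $D|w_j|\le\sqrt{2C\Delta_j}$. If $\tau_j<1$, Condition 1 and the descent properties in Section 2.3 give

$$w_j^Tq_j\ge-\omega\nabla f(x_j)^Td_j^{FW}\ge\omega h_j\ge\omega\sqrt{h_jh_{j+1}}.$$

Thus $D|w_j|\le u_j\,w_j^Tq_j$. Put $\pi_j=u_j|q_j|/D$. The Cauchy-Schwarz inequality shows that $\pi_j\ge1$. For $j\in J_k$, the vector $z_{k,j}-x_k$ is a positive multiple of $q_j$, so

$$|c_{k,j}(z_{k,j}-x_k)|\le\frac{D|w_j|\,|q_j|}{w_j^Tq_j}\le D\pi_j.$$

It follows that $|q_k|/D\le1+\sum_{j\in J_k}\pi_j$.

Split the iterations $0,\dots,K-1$ into cycles. Only the last step of a cycle can be full. If a cycle has $r\ge1$ steps that are not full, Lemma 3 applies to these. The cycle has length at most $r+1$, so the average of its $u_j$ is at least $b_N$.

Any other cycle is a single full FW step $j$. Then $h_{j+1}\le e_j/\omega$ by Lemma 1c). By Lemma 1b),

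$$h_jh_{j+1}=h_{j+1}^2+\Delta_jh_{j+1}\le\frac54\cdot\frac{2C\Delta_j}{\omega^2}.$$

So $u_j\ge\sqrt{4/5}\ge b_N$ in this case too.

Therefore $\sum_{j<K}u_j\ge b_NK$, and $\sum_{j<K}u_j^2\ge b_N^2K$. Summing (5) gives $h_K\le2C/(\omega^2b_N^2K)$. $\diamond$

For fixed $N$ and $\gamma$, this order is optimal among methods that stay in the convex hull of the start and the FW points, by the argument of (Jaggi, 2013). Take $f=|x|^2$ on the unit simplex in $\mathbb R^{2K+2}$. Any combination of $K+1$ vertices has error at least $LD^2/(8(K+1))$.

## 3 Applications to Traffic Assignment

### 3.1 The Fixed Demand Problem

Let $X$ be the polytope of link flows that carry given origin-destination demands along simple routes. Let each link $l$ have a nondecreasing, continuously differentiable travel time $t_l$. The Wardrop equilibria are the minimizers over $X$ of

$$f(x)=\sum_l\int_0^{x_l}t_l(v)\,dv$$

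(Patriksson, 1994, Ch. 2). Extending each $t_l$ by constants outside its range of feasible flows makes $f$ convex on the whole space, with Lipschitz gradient. Theorems 1 and 3 thus apply to every such network.

### 3.2 A Network on Which BFW Fails

Take nodes $1,2,3,4$, with demand 20 from 1 to 4 and demand 40 from 2 to 4. The five links have the following travel times at flow $v$.

| Link | (1,3) | (2,3) | (3,4) | (1,4) | (2,4) |
|---|---|---|---|---|---|
| Time | $1$ | $1$ | $366558+v^4$ | $3000000$ | $2839984+v^4$ |

Let $a$ and $b$ be the flows on $(3,4)$ and $(2,4)$. The flows on $(1,3)$, $(2,3)$ and $(1,4)$ are then $a+b-40$, $40-b$ and $60-a-b$. The methods are affine invariant, so we work in the coordinates $(a,b)$. We have

$$X=\{0\le b\le40,\ 40\le a+b\le60\},\qquad \nabla f=(P,Q),\qquad H=4\operatorname{diag}(a^3,b^3),$$

where

$$P=a^4-39^4-320000,\qquad Q=b^4-160016.$$

If $P<0$, the unique FW point is $(20,40)$ when $Q<P$, and $y=(60,0)$ when $Q>P$. Put

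$$p=(1,-1),\qquad v(\theta)=(\theta,1),\qquad \psi_x(\theta',\theta)=-\frac{v(\theta')^TH(x)v(\theta)}{v(\theta')^TH(x)p}.$$

We will show that BFW is trapped in the box $U=[39,39.1]\times[20,20.2]\subset X$.

**Lemma 4** *Let $x=(a,b)\in U$ and $\theta,\theta'\in[0,1/50]$. Then:*

*a) $y$ is the unique FW point at $x$, and $\nabla f(x)^Tp<0$;*

*b) $\nabla f(x)^Tv(\theta)>0$ if $b=20.2$;*

*c) $0<\psi_x(\theta',\theta)<2$ and $0<\psi_x(-\frac12,\theta)<\frac14$.*

**Proof:** On $U$ we have $-320000\le P<-290000$ and $Q\ge-16$, which gives a). At $b=20.2$ we have $Q>6480$ and $\theta P\ge-6400$, which gives b). Finally,

$$\psi_x(\theta',\theta)=\frac{1+R\theta\theta'}{1-R\theta'},\qquad R=(a/b)^3\in(7,8),$$

and c) follows. $\diamond$

**Theorem 4 (Failure of BFW)** *On this network, run BFW as in Section 2.1 from $x_0=(40,0)$, with exact line searches. Then all directions are descent directions, all steps lie in $(0,1)$, and all $\mu_k,\nu_k$ are positive. The iterates converge to a point of $U$. At this point, at least half of the demand from node 2 uses a route that is more than 10% slower than its shortest route.*

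**Proof:** *Iteration 0.* At $x_0$ we have $(P,Q)=(-73441,-160016)$. So $s_0=(20,40)$ and $d_0=(-20,40)$. The line search gives $x_1=(39,2)$, where $(P,Q)=(-320000,-160000)$.

*Iteration 1.* The FW point is $y$. Conjugacy to $d_0$ makes $d_1$ parallel to $v(\theta_1)$, where $\theta_1=16/39^3<0.00027$. Hence $s_1=y-\sigma_1p$ with

$$\sigma_1=21-\frac{19\theta_1}{1+\theta_1}\in(20.994,21).$$

The weight $\alpha_1=\sigma_1/40$ is below $0.53$, so a cap with $\delta\le0.47$ would not affect this step.

Along $d_1$, the slope $\theta_1P+Q$ is negative at $b=20$. It is positive at $b=20.01$, where $Q>300$ and $\theta_1P>-87$. Therefore

$$39<a_2<39.005,\qquad20<b_2<20.01,\qquad18/19<\tau_1<1.$$

*The remaining iterations.* We show that always $s_j=y-\sigma_jp$, and that $d_j$ is a positive multiple of some $v(\theta_j)$. Here $\sigma_0=40$ and $\theta_0=-1/2$. Put $\eta_j=\sigma_{j-1}-\sigma_j$. The induction claim for $j\ge2$ is

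$$0<\eta_j<\frac{9^{2-j}}{100},\qquad0<\theta_j-\theta_{j-1}<\frac32\eta_j,\qquad0<\tau_j<1,\qquad x_{j+1}\in\operatorname{int}U.\tag{6}$$

As far as (6) holds, $\sum_{j\ge2}\eta_j<0.0113$. Hence $20.98<\sigma_j<21$ and $0<\theta_j<1/50$ for $j\ge1$.

Let $k\ge2$ and assume the claim for earlier indices. Then $y_k=y$ by Lemma 4a). With $\ell=\sigma_{k-1}-b_k\in(0.78,1)$,

$$\bar d_{k-1}=\ell v(\theta_{k-1}),\qquad d_k^{FW}=\bar d_{k-1}+\sigma_{k-1}p,\qquad s_{k-2}-s_{k-1}=-\eta_{k-1}p.$$

Put $r_k=\ell\,\psi_{x_k}(\theta_{k-2},\theta_{k-1})$. Substitution in (3) gives

$$\mu_k=\frac{\sigma_{k-1}-r_k}{\eta_{k-1}},\qquad
\nu_k=\frac{\sigma_{k-1}}{\ell\,\psi_{x_k}(\theta_{k-1},\theta_{k-1})}-1+\frac{\mu_k\tau_{k-1}}{1-\tau_{k-1}}.$$

By Lemma 4c) both are positive, and $1+\mu_k+\nu_k>10+\mu_k/(1-\tau_{k-1})$. By (2), $s_k$ has the required form, with

$$\eta_k=\frac{\sigma_{k-1}-\mu_k\eta_{k-1}}{1+\mu_k+\nu_k}=\frac{r_k}{1+\mu_k+\nu_k}>0.$$

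For $k=2$ we have $r_2<1/4$ and $\eta_1<19.01$, so $\mu_2>1$. The denominator then exceeds 29, and $\eta_2<1/100$. For $k\ge3$ we have $r_k<2$ and $\mu_k>18/\eta_{k-1}$, so $\eta_k<\eta_{k-1}/9$.

Since $d_k=\bar d_{k-1}+\eta_kp$ and $\sigma_k-b_k>0.78$,

$$0<\theta_k-\theta_{k-1}=\frac{\eta_k(1+\theta_{k-1})}{\sigma_k-b_k}<\frac32\eta_k.$$

The previous line search ended inside its segment, so $\nabla f(x_k)^Td_k=\eta_k\nabla f(x_k)^Tp<0$. All motion from $x_2$ on is along vectors $v(\theta)$ with $0<\theta<1/50$. Thus $a<39.005+0.2/50$ as long as $b\le20.2$. The segment from $x_k$ to $s_k$ therefore leaves $U$ through the side $b=20.2$, where the slope is positive by Lemma 4b). The line search stops before that side, which completes the induction.

*The limit.* Both coordinates increase for $k\ge2$, so the iterates converge in $U$. There, $b\ge20$ travellers from node 2 use the direct link, whose time is $3\cdot10^6+Q\ge2999984$. The route through node 3 takes $3\cdot10^6+P<2710000$. $\diamond$

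**Corollary 2** *BFW converges to a non-optimal point for every convex objective sufficiently close to this $f$ in $C^2(X)$. It can also fail from the all-or-nothing assignment at free flow times, on a network where every travel time is $A+A'v^4$ with $A,A'>0$.*

**Proof:** The first two iterations depend continuously on $f$. The induction uses only their strict bounds and Lemma 4, which amounts to strict inequalities on compact sets. No point of $U$ is optimal, because its unique FW point lies outside $U$. This proves the first assertion.

Now subdivide $(1,4)$ by a node 5, and add a demand $M$ from 5 to 4. Set $t_{15}=1$ and $t_{54}(v)=1+(3\cdot10^6-2)(v/M)^4$. The free flow assignment is $(a,b)=(40,0)$. Up to an additive constant, the new objective tends to $f$ in $C^2(X)$ as $M\to\infty$. Fix a large $M$, and add a small multiple of $v^4$ to each constant travel time. $\diamond$

(Remark: Starting BFW with two FW steps does not restore convergence on general polytopes. Minimize $f(a,b)+10^7\xi^2$ over the convex hull of $(40,0,\pm1)$, $(20,40,0)$ and $(60,0,0)$, starting at $(40,0,-1)$. The first step leads to $(40,0,0)$ along a direction conjugate to the plane $\xi=0$. The second step is a FW step under either convention, and the third has $\mu_2=0$, which makes it a CFW step. The run of Theorem 4 is thus reproduced.)

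### 3.3 On the Choice of Safeguard

Formula (3) is derived by assuming that $d_{k-1}$ and $d_{k-2}$ are nearly conjugate. In Theorem 4 they become parallel, and the weight of the FW point decays geometrically. Restarting after negative weights, full steps or non-descent directions does not help, since none of these occurs. A floor restores convergence, at a worst-case cost of order $\delta^{-2}$. SFW avoids this cost, and it still needs only one all-or-nothing assignment and one line search per iteration.

These are worst-case statements, and we have not tested SFW numerically. The instances in Theorem 2 have rapidly varying Hessians and are not claimed to be traffic networks. We do not know whether the factor $N^2$ in Theorems 1 and 3 is necessary.

## APPENDIX

## A A Slow Trajectory

We first construct the iterates and gradients needed for Theorem 2. Let $\varepsilon>0$ be a sufficiently small absolute constant, and put $\delta_0=\varepsilon^2$. Constants implied by $O(\cdot)$ in this appendix are independent of $\varepsilon,\delta,K$. Define

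$$h=\delta/\varepsilon\le\varepsilon,\qquad\eta=\frac{\varepsilon}{Kh^2}\le\varepsilon^3,\qquad\tau=\eta h.$$

*The points.* In $L^2(\mathbb R)$, let $s(t)$ be the function $v\mapsto(2/\pi)^{1/4}e^{-(v-t)^2}$. Then $\langle s(t),s(t')\rangle=\kappa(t-t')$, where $\kappa(t)=e^{-t^2/2}$. Set

$$x(t)=\tau\sum_{i\ge1}(1-\tau)^{i-1}s(t-ih),\qquad y(t)=\frac{s(t)-(1-\delta)s(t-h)}\delta,\qquad d(t)=s(t)-x(t).$$

A subscript $i\in\mathbb Z$ denotes the value at $t=ih$. Thus

$$x_{i+1}=x_i+\tau d_i,\qquad s_i=\delta y_i+(1-\delta)s_{i-1}.$$

Inner products between our curves depend only on time differences. The $d_i$ are linearly independent. Indeed, $d_i$ is the Gaussian convolved with a finite signed measure whose rightmost atom is at $ih$, and this convolution is injective.

Let

$$F(t)=\frac{\langle x_0,s(t)\rangle}{\eta}=h\sum_{i\ge1}(1-\tau)^{i-1}\kappa(t+ih).$$

Comparison with integrals shows that $F,F',F''$ are $O(1)$. Since $\kappa(t+v)\le\kappa(t)\kappa(v)$ for $t,v\ge0$, we also have $F(t)\le2\kappa(t)$ for $t\ge0$. Shifting the sum gives

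$$F(t)-F(t-h)=-h\,[\kappa(t)-\eta F(t)].\tag{7}$$

Both $\langle x_0,s(t)\rangle$ and its averages $\langle x_0,x(t)\rangle$ are $O(\eta)$. Hence $\omega:=|d_i|^2=1+O(\eta)$. Since $|x_i|$ is independent of $i$,

$$\langle x_0,d_{-1}\rangle=-\langle x_0,d_0\rangle=\tau\omega/2.\tag{8}$$

*The gradients.* For $\lambda=(\lambda_0,\lambda_2)\in\mathbb R^2$, put

$$u(t)=\lambda_0s(t)+\lambda_2s''(t),\qquad g(t)=x(t)+\eta u(t).$$

**Lemma 5** *There is $\lambda=O(\varepsilon)$ such that, for all $i$:*

*a) $\langle g_i,d_{i-1}\rangle=0$;*

*b) $\langle g_i,y_i\rangle<\langle g_i,y_j\rangle$ for $j\ne i$;*

*c) $\langle g_i,y_i\rangle\le-\eta/(2\varepsilon)$, while $\langle g_i,s_j\rangle$ and $\langle g_i,x_j\rangle$ are $O(\eta)$ for all $j$.*

**Proof:** We may take $i=0$. Put $W=\lambda_0\kappa+\lambda_2\kappa''$. Then

$$\langle u_0,s(t)\rangle=W(t),\qquad\langle u(t),x_0\rangle=\eta(\lambda_0F+\lambda_2F'')(t)=O(\eta|\lambda|).\tag{9}$$

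By (7), the function $\Phi(t)=(\varepsilon/\eta)\langle g_0,y(t)\rangle$ equals

$$-\kappa(t)+\eta F(t)+\varepsilon F(t-h)+\frac{W(t)-W(t-h)}h+\varepsilon W(t-h).$$

We impose the two equations $\Phi'(0)=0$ and $\langle g_0,d_{-1}\rangle/\eta=0$, which are affine in $\lambda$. By (8), (9), $\kappa''(0)=-1$ and $\kappa^{(4)}(0)=3$, they have the form

$$\left[\begin{pmatrix}-1&3\\1&-1\end{pmatrix}+O(\varepsilon)\right]\lambda=O(\varepsilon).$$

They have a solution $\lambda=O(\varepsilon)$, which proves a).

For this solution, $\Phi+\kappa$ and its first two derivatives are $O(\varepsilon)$, uniformly on $\mathbb R$. Hence $\Phi$ is strictly convex on $[-\frac12,\frac12]$, with its minimum there at zero. Outside this interval, $\Phi\ge-\kappa(\frac12)-O(\varepsilon)$, which exceeds $\Phi(0)=-1+O(\varepsilon)$. This proves b) and the first part of c). The rest follows from (9) and the bounds on $F$. $\diamond$

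*The function values.* Put $\Delta=\tau^2\omega/2$ and $\rho_i=|x_i-x_0|$. We will assign the value $-i\Delta$ to $x_i$.

**Lemma 6** *For $0<|i|\le2K$ we have $\rho_i>0$, and*

$$|g_i-g_0-(x_i-x_0)|=O(\varepsilon)\rho_i,\qquad-i\Delta-\langle g_0,x_i-x_0\rangle=\big(\tfrac12+O(\varepsilon)\big)\rho_i^2.$$

**Proof:** Let $a_j=-\langle x_0,d_j\rangle$. Then $a_0\ge\tau/4$ by (8). From $d_j=(1-\tau)d_{j-1}+s_j-s_{j-1}$ and (7), we get for $j\ge1$

$$a_j=(1-\tau)a_{j-1}+\tau[\kappa(jh)-\eta F(jh)]\ge(1-\tau)a_{j-1}+\tfrac12\tau\kappa(jh).$$

Since $\kappa\ge\frac12$ on $[0,1]$, it follows that $a_j\ge\frac\tau4(1-\tau)^j\min\{j+1,1/h\}$.

For $i>0$ we have $\rho_i^2=2\tau\sum_{j=0}^{i-1}a_j$, which increases with $i$. Also $\rho_{-i}=\rho_i$, and $(1-\tau)^j\ge\frac14$ for $j\le1/\tau$. Summing up to $\min\{|i|,\lfloor1/\tau\rfloor\}$ gives

$$\rho_i^2\ge\tfrac1{32}\min\{\tau^2i^2,\ \tau\eta|i|,\ \eta\}.\tag{10}$$

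The first quantity in the lemma is $\eta|u_i-u_0|=O(\varepsilon)\min\{\tau|i|,\eta\}$. By (10), this is $O(\varepsilon)\rho_i$.

The second quantity is $\rho_i^2/2-R_i$, where $R_i=i\Delta+\eta\langle u_0,x_i-x_0\rangle$. We have $R_0=0$, and $R_{-1}=0$ by (8) and Lemma 5a). The second differences are

$$R_{i+1}-2R_i+R_{i-1}=\eta\tau\langle u_0,d_i-d_{i-1}\rangle=O(\varepsilon\tau^2),$$

since $|d_i-d_{i-1}|=O(h)$. Thus $R_i=O(\varepsilon\tau^2i^2)$, which settles the case $|i|\le1/h$ by (10).

For $1/h<|i|\le2K$, the minimum in (10) is $m_i=\min\{\tau\eta|i|,\eta\}\ge\eta^2$. By (9), $\eta\langle u_0,x_i-x_0\rangle=O(\varepsilon\eta^2)$. Moreover $|i|\Delta\le\tau^2|i|\le2\varepsilon m_i$, because $\tau\le\varepsilon\eta$ and $K\tau^2=\varepsilon\eta$. So $R_i=O(\varepsilon)\rho_i^2$ here too. $\diamond$

## B Proof of Theorem 2

Let $E$ be the span of $x_0,s_0,\dots,s_{2K},g_0,\dots,g_{2K}$, a Euclidean space of dimension $O(K)$. By linear independence, there is a positive definite $H\preceq I$ on $E$ for which $d_0,\dots,d_{2K}$ are mutually conjugate.

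*The objective.* We use the following result (Taylor, Hendrickx, & Glineur, 2017, Corollary 1). Given finitely many triples $(x_i,\tilde g_i,\tilde f_i)$, there is a convex function with 1-Lipschitz gradient that has gradient $\tilde g_i$ and value $\tilde f_i$ at each $x_i$, if and only if

$$\tilde f_i-\tilde f_j-\langle\tilde g_j,x_i-x_j\rangle\ge\tfrac12|\tilde g_i-\tilde g_j|^2\qquad\text{for all }i,j.$$

Take $\tilde g_i=g_i-x_i/2$ and $\tilde f_i=-i\Delta-|x_i|^2/4$, for $0\le i\le2K$. By Lemma 6, the left side is $(\frac14+O(\varepsilon))\rho_{i-j}^2$ and the right side is $(\frac18+O(\varepsilon))\rho_{i-j}^2$. The condition therefore holds. Adding $|x|^2/4$ to the interpolant gives a $\frac12$-strongly convex $\phi$ with $\frac32$-Lipschitz gradient and

$$\phi(x_i)=-i\Delta,\qquad\nabla\phi(x_i)=g_i.\tag{11}$$

Mollify $\phi$ at a small scale. The resulting errors in (11) are arbitrarily small. They can be removed by adding affine functions multiplied by fixed cutoff functions around the distinct points $x_i$. We may thus assume that $\phi$ is smooth, satisfies (11), and has $I/4\preceq\nabla^2\phi\preceq2I$.

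Next we prescribe the Hessians at the $x_i$. Take a smooth $\zeta:\mathbb R\to[0,1]$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$. For each $i$, add to $\phi$ the term

$$\tfrac12\,\zeta\big(\sigma\log(1/|v|)\big)\;v^T\big(H-\nabla^2\phi(x_i)\big)v,\qquad v=x-x_i.$$

Its support lies in $|v|\le e^{-1/\sigma}$. The first and second derivatives of the cutoff factor are $O(\sigma/|v|)$ and $O(\sigma/|v|^2)$. As $\sigma\to0$, the new Hessian on the support is therefore uniformly close to $(1-\zeta)\nabla^2\phi(x_i)+\zeta H$. For small $\sigma$ we obtain a smooth function, again called $\phi$, with

$$0\prec\nabla^2\phi\preceq3I,\qquad\nabla^2\phi(x_i)=H,$$

and (11) still holds.

*The feasible set.* In $E\times\mathbb R$ define

$$f(x,\xi)=\phi(x)+M\max\{0,-\xi\}^3,$$

$$X=\operatorname{conv}\{(2x_1-s_0,-1),\ (s_0,1),\ (y_1,0),\dots,(y_{2K},0)\},$$

and start at $(2x_1-s_0,-1)$. The function $f$ is convex and twice continuously differentiable.

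We have $|y_i|\le1+1/\varepsilon$, and $|\nabla\phi|$ is bounded by an absolute constant at the start. So we can choose $M$, depending only on $\varepsilon$, such that $(s_0,1)$ is the unique first FW point. The diameter of $X$ and the Hessian of $f$ on $X$ are then bounded in terms of $\varepsilon$ alone. Hence $f$ has a curvature constant $C_0$ that depends only on $\varepsilon$.

*The run.* The midpoint of the first segment is $(x_1,0)$. The slope there vanishes by Lemma 5a), so this is the first iterate. The $E$-component of the first direction is parallel to $d_0$.

Let $1\le i<2K$. Suppose the iterate is $(x_i,\xi_i)$ with $\xi_i\ge0$, and the earlier points of sight have $E$-components $s_0,\dots,s_{i-1}$ and nonnegative last coordinates. The gradient is $(g_i,0)$ and the Hessian is $H\oplus0$. By Lemma 5b) and c), the unique FW point is $(y_i,0)$. Furthermore

$$y_i-x_i=\frac{d_i-(1-\delta)(s_{i-1}-x_i)}\delta,\qquad s_{i-1}-x_i=(1-\tau)d_{i-1}.$$

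By conjugacy, (1) gives $\alpha_i=1-\delta$. For $i\ge2$, the numerator of $\mu_i$ in (3) vanishes. Its denominator does not, since $s_{i-2}-s_{i-1}=(1-\tau)d_{i-2}-d_{i-1}$. So $\mu_i=0$ and $\nu_i=(1-\delta)/\delta$.

Both methods thus give the FW point weight exactly $\delta$, without truncation. The new point of sight has $E$-component $s_i$ and a nonnegative last coordinate. By Lemma 5a) and strict convexity of $\phi$, the exact step is $\tau$. It leads to $(x_{i+1},\xi_{i+1})$ with $\xi_{i+1}\ge0$, which completes the induction.

Iterate $2K$ is feasible, so by (11) the error of iterate $K$ is at least

$$K\Delta\ge\frac{K\tau^2}4=\frac{\varepsilon^4}{4\delta^2K}.$$

Multiplying $f$ by $C/C_0$ does not change the iterates. The theorem follows with $c=\varepsilon^4/(4C_0)$. $\diamond$

## References

Z. Chen and Y. Sun, "Reducing discretization error in the Frank-Wolfe method," *Proceedings of AISTATS*, PMLR **206** (2023).

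M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.* **3**, 95–110 (1956).

M. Fukushima, "A modified Frank-Wolfe algorithm for solving the traffic assignment problem," *Transportation Res. Part B* **18**(2), 169–177 (1984).

J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM J. Optim.* **2**(1), 21–42 (1992).

M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *J. Res. Nat. Bur. Standards* **49**, 409–436 (1952).

I. N. Ignashin and D. V. Yarmoshik, "Modifications of the Frank-Wolfe algorithm in the problem of finding an equilibrium distribution of traffic flows," arXiv:2403.04863 (2024).

M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," *Proceedings of ICML*, 427–435 (2013).

S. Lacoste-Julien and M. Jaggi, "On the global linear convergence of Frank-Wolfe optimization variants," *Advances in Neural Information Processing Systems* **28**, 496–504 (2015).

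P. O. Lindberg, "Targeted Stiff – Optimal face identification through higher order conjugation in the Frank-Wolfe method for traffic assignment," abstract, hEART conference (2014).

M. Mitradjieva and P. O. Lindberg, "The stiff is moving – Conjugate direction Frank-Wolfe methods with applications to traffic assignment," *Transportation Sci.* **47**(2), 280–293 (2013).

Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

M. Patriksson, *The Traffic Assignment Problem – Models and Methods*, VSP, Utrecht, 1994.

A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.* **161**, 307–345 (2017).
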